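\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Coherence Condition for SGD Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Gradient Descent (SGD) can be unstable at a minimum where gradient
descent is stable. \citet{dexter} gave a sufficient condition for such
instability in terms of the sharpness and a \emph{coherence measure} of the
per-sample Hessians. In this paper, we prove their theorem in a few lines, using
one Rayleigh quotient and the variance of one Bernoulli variable. The proof
keeps the threshold, removes the dimension from the growth bound, and covers
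every starting point outside a hyperplane. We also settle a discrepancy in the
original statement, which is proved for the expected squared norm but printed
with the expected norm. The printed version is true for all Hessians exactly
when the batch size is at least half the number of samples. We prove it in that
range and give a counterexample for every smaller batch size.
\end{abstract}

\section{Introduction}

Near a minimum that fits every training sample, a step of SGD is approximately
multiplication by a random matrix. Linear stability analysis asks whether
products of these matrices grow, and uses the answer to predict which minima the
algorithm can settle in \citep{wu,ma}. For gradient descent (GD) with learning
rate $\eta$, growth occurs precisely when the \emph{sharpness}, the top
eigenvalue $\lambda_1(H)$ of the loss Hessian, exceeds $2/\eta$. For SGD, it
also matters how the curvature is shared among the samples.

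\citet{dexter} describe this sharing by a number $\sigma$, the coherence
measure. Their main theorem says that, with $n$ samples and batch size $B$,
linearized SGD diverges whenever
\begin{equation}\label{eq:cond}
  \text{(a)}\quad \lambda_1(H)>\frac{2}{\eta}
  \qquad\text{or}\qquad
  \text{(b)}\quad \lambda_1(H)>\frac{\sigma}{\eta}\Big(\frac nB-1\Big)^{-1/2}.
\end{equation}
Their proof bounds the $k$-step dynamics by a sum of $n^k$ products of Hessians
and estimates that sum through trace and Schatten norm inequalities.

We show that it is enough to follow one coordinate of the iterate for one step.
Condition (b) forces some individual Hessian to have a large eigenvalue. Along
the corresponding eigenvector, the random decision to include that one sample
creates enough variance to make the second moment grow, whatever the other
samples do.

\medskip\noindent\textbf{Contributions:}
\begin{itemize}
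\item We give a short, self-contained proof that \eqref{eq:cond} implies
mean-square divergence (Theorem~\ref{thm:main}). This is the notion of
instability that \citet{dexter} adopt and that their argument establishes. We
need no extra assumption and obtain a dimension-free bound at every step.

\item The conclusion displayed in their theorem has no square on the norm
(Appendix~\ref{app:source}). Read literally, it is false, as an example with
three scalar Hessians shows. In fact, no exponent below two works in general
(Theorem~\ref{thm:exponent}).

\item We prove the literal statement for every pair $(n,B)$ for which it is
true, namely $B\ge n/2$, and disprove it for all other pairs
(Theorem~\ref{thm:first}).
\end{itemize}
The last two items determine what the full strength of the theorem is. The
proof of Theorem~\ref{thm:main} does not use them.

\medskip\noindent\textbf{Related Work:}
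Separating the mean and the variance of an SGD step is standard in this area and
appears in \citet{wu}. \citet{ma} characterize moment stability through tensor
powers of the update, and \citet{mulayoff} find the exact mean-square threshold
for batches of fixed size. \citet{chang25,chang26} carry the coherence framework
over to sharpness-aware minimization and to machine unlearning. We know of no
earlier simplification of the proof of \citet{dexter}, and we compare with that
proof in Section~\ref{sec:compare}.

Two of our ingredients have precedents outside optimization. Inequality
\eqref{eq:key} below is a norm bound for a sum of positive operators. For $n=2$
it follows from an inequality of \citet{kittaneh}, which \citet{popovici} extend
to finite sums. In Theorem~\ref{thm:first}(i), we bound the expected norm of a
random product by inserting scalar weights. That device is a special case of
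Theorem~3 of \citet{ogura}, who credit the scalar version to Barth\'elemy and
Marx. We prove both facts where we use them.

\section{Problem Formulation}

We work in the model of \citet{dexter}. The loss is an average of $n$ functions
on $\R^d$, each with a local minimum at the origin, where their Hessians
$H_1,\dots,H_n$ are positive semidefinite (PSD). We assume that these are not
all zero, since the coherence measure is otherwise undefined.
Appendix~\ref{app:prelim} lists our notation.

\begin{definition}\label{def:sgd}
\textbf{Linearized SGD:} Fix $\eta>0$ and $B\in[n]$, and put $p=B/n$ and
$H=\frac1n\sum_i H_i$. Let $x_{t,i}$, for $t\ge1$ and $i\in[n]$, be independent
Bernoulli variables with mean $p$. Starting from a deterministic $w_0\in\R^d$,
set
\[
  \hat J_t=I-\frac{\eta}{B}\sum_{i=1}^n x_{t,i}H_i,
  \qquad w_t=\hat J_t w_{t-1},
  \qquad P_k=\hat J_k\cdots\hat J_1 .
\]
\end{definition}

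Thus $w_k=P_kw_0$ and $\EE\hat J_t=I-\eta H$. When $B=n$, the right side of (b)
is read as $+\infty$.

\section{The Role of a Single Hessian in SGD Instability}

We first explain what coherence says about the sharpest individual sample. We
then state the divergence theorem and show that its exponent cannot be lowered.

\subsection{Coherence and the Sharpest Sample}\label{sec:coherence}

\begin{definition}
\textbf{Coherence Measure} \citep{dexter}\textbf{:} Let $S$ be the symmetric
$n\times n$ matrix with entries $S_{ij}=\|H_i^{1/2}H_j^{1/2}\|_F$. Define
\[
  m=\max_{i\in[n]}\lambda_1(H_i),\qquad \sigma=\frac{\lambda_1(S)}{m}.
\]
\end{definition}

Consider first the case $d=1$. Then $S=hh^T$ with $h_i=\sqrt{H_i}$, so
$\lambda_1(S)=n\lambda_1(H)$. In higher dimension, one direction of this
identity survives:
\begin{equation}\label{eq:key}
  n\lambda_1(H)\le\lambda_1(S),
  \qquad\text{equivalently}\qquad
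  \frac{\lambda_1(H)}{\sigma}\le\frac mn .
\end{equation}
This inequality, which is the first step of our proof, is all that we need to
know about $\sigma$. It shows that (b) implies
\begin{equation}\label{eq:single}
  \frac{\eta m}{B}\sqrt{p(1-p)}>1,
\end{equation}
and for $d=1$ the two conditions are equivalent. The left side of
\eqref{eq:single} is the standard deviation of the sharpest sample's
contribution to $\hat J_t$ along its top eigenvector.

\subsection{Divergence Condition}

\begin{theorem}\label{thm:main}
For the dynamics of Definition~\ref{def:sgd}, let
\[
  \gamma=\max\Big\{\eta\lambda_1(H)-1,\;
  \frac{\eta\lambda_1(H)}{\sigma}\sqrt{\frac nB-1}\Big\}.
\]
There is a unit vector $z$ such that $\EE\|w_k\|_2^2\ge\gamma^{2k}(z^Tw_0)^2$
for all $w_0$ and $k$. In particular, if (a) or (b) holds, then $\gamma>1$ and
\[
  \EE\|\hat J_k\cdots\hat J_1\|_2^2\ \ge\ \gamma^{2k}\longrightarrow\infty ,
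\]
and $\EE\|w_k\|_2^2\to\infty$ for every $w_0$ outside the hyperplane $z^\perp$.
\end{theorem}

Proofs are collected in Appendix~\ref{app:proofs}. The first entry of $\gamma$
comes from the mean of the iterate along a top eigenvector of $H$. The second
comes from its variance along a top eigenvector of the sharpest $H_i$.

\subsubsection{Comparison to prior work}\label{sec:compare}

The proof of \citet{dexter} has three stages. An induction in the Loewner order
bounds $\EE\|P_k\|_F^2$ from below by a multiple of
$\sum_{y\in[n]^k}\|H_{y_k}\cdots H_{y_1}\|_F^2$. Schatten norm comparisons
reduce this sum to $\sum_i\tr[H_i^k]$. Finally, a second expansion into $n^k$
terms and Weyl's majorant theorem compare $\tr[H^k]$ with $\tr[S^k]$. The
resulting bound under (b) has the same exponential rate as ours, with a
prefactor that is inverse polynomial in $n$ and $d$.

That argument already passes through $m^k$, and \eqref{eq:key} can be extracted
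from its last stage by taking $k$-th roots. Our observation is that both of its
halves can be done without matrix powers. A scalar variance bound replaces the
first two stages, and a Rayleigh quotient replaces the third. No commutation is
required, because the other Hessians contribute independent terms, which can
only add variance.

The criteria of \citet{ma} and \citet{mulayoff} offer another approach, through
the $d^2\times d^2$ matrix $\EE[\hat J_t\otimes\hat J_t]$. Closest to our
argument is a necessary condition for stability in the latter paper, which
involves the variance of the per-sample curvatures along a top eigenvector of
$H$. Those results concern a different sampling rule and do not involve
$\sigma$. Working along an eigenvector of a single $H_i$ gives a closed scalar
inequality, so we never need the larger matrix.

\subsection{Optimality of the Exponent in Theorem~\ref{thm:main}}
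\label{sec:example}

The square cannot be dropped. Take $d=1$, $n=3$, $B=1$, $\eta=1$ and
\[
  (H_1,H_2,H_3)=(9/4,\,1,\,0).
\]
Here $\lambda_1(H)=13/12$ and $\sigma=13/9$, so (b) holds because $9\sqrt2>12$.
The multiplier $\hat J_t$ takes the values $1,\,0,\,-\frac54,\,-\frac94$ with
probabilities $\frac49,\,\frac29,\,\frac29,\,\frac19$. By independence,
\[
  \EE|P_k|^2=\Big(\frac{65}{48}\Big)^k\to\infty,
  \qquad\text{whereas}\qquad
  \EE|P_k|=\Big(\frac{35}{36}\Big)^k\to0 .
\]
The zeros play no special role, since the inequalities involved are strict and
survive a small perturbation. With more samples, any given moment below the
second can decay.

\begin{theorem}\label{thm:exponent}
For every $r\in(0,2)$, there is an instance with $d=1$ that satisfies (b) and
has $\EE|P_k|^r\to0$.
\end{theorem}

\section{Sharp Batch Size Range for Divergence of the Expected Norm}

It remains to decide when the conclusion does hold without the square. The
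following theorem answers this for every $n$ and $B$. Its first part rests on
\eqref{eq:key} and the same single sample as before.

\begin{theorem}\label{thm:first}
Fix $n$, $B\in[n]$ and $\eta>0$.

(i) If (a) holds, or if $\lambda_1(H)>\frac{\sigma}{\eta}\max\{1,2B/n\}$, then
$\EE\|P_k\|_2\to\infty$. In particular, when $B\ge n/2$, each of (a) and (b)
implies $\EE\|P_k\|_2\to\infty$.

(ii) If $B<n/2$, there are Hessians with $d=1$ that satisfy (b) and have
$\EE\|P_k\|_2\to0$.
\end{theorem}

In the examples of part (ii), $\EE|w_k|$ decays geometrically. It is therefore
summable, and $w_k\to0$ almost surely. The divergence guaranteed by (b) can thus
be due entirely to rare trajectories.

\section{Conclusion}

The coherence condition of \citet{dexter} detects one sample whose sampling
noise alone makes SGD unstable in mean square, and this leads to a proof of a
few lines. The same condition guarantees divergence of the expected norm exactly
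when $B\ge n/2$. We leave two questions:
\begin{itemize}
\item Our proof keeps one term of a sum of $n$ variances. Is there an equally
short argument that uses all of them and gives a better threshold for $B\ll n$?
\item Which additional assumptions on the Hessians make (b) sufficient for
almost sure divergence?
\end{itemize}

\begin{thebibliography}{9}

\bibitem[Chang \& Khanna(2025)]{chang25}
W.-K. Chang and R.~Khanna.
A unified stability analysis of SAM vs SGD: Role of data coherence and emergence
of simplicity bias. In \emph{NeurIPS}, 2025. arXiv:2511.17378.

\bibitem[Chang \& Khanna(2026)]{chang26}
W.-K. Chang and R.~Khanna.
Why some models resist unlearning: A linear stability perspective.
arXiv:2602.02986, 2026.

\bibitem[Dexter et~al.(2024)]{dexter}
G.~Dexter, B.~Ocejo, S.~Keerthi, A.~Gupta, A.~Acharya, and R.~Khanna.
A precise characterization of SGD stability using loss surface geometry.
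In \emph{ICLR}, 2024. arXiv:2401.12332.

\bibitem[Kittaneh(2002)]{kittaneh}
F.~Kittaneh.
Norm inequalities for sums of positive operators.
\emph{Journal of Operator Theory}, 48:95--103, 2002.

\bibitem[Ma \& Ying(2021)]{ma}
C.~Ma and L.~Ying.
On linear stability of SGD and input-smoothness of neural networks.
In \emph{NeurIPS}, 2021. arXiv:2105.13462.

\bibitem[Mulayoff \& Michaeli(2024)]{mulayoff}
R.~Mulayoff and T.~Michaeli.
Exact mean square linear stability analysis for SGD.
In \emph{COLT}, 2024. arXiv:2306.07850.

\bibitem[Ogura et~al.(2015)]{ogura}
M.~Ogura, V.~M. Preciado, and R.~M. Jungers.
Efficient method for computing lower bounds on the $p$-radius of switched linear
systems. arXiv:1503.03034, 2015.

\bibitem[Popovici \& Sebesty\'en(2006)]{popovici}
D.~Popovici and Z.~Sebesty\'en.
Norm estimations for finite sums of positive operators.
\emph{Journal of Operator Theory}, 56(1):3--15, 2006.

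\bibitem[Wu et~al.(2018)]{wu}
L.~Wu, C.~Ma, and W.~E.
How SGD selects the global minima in over-parameterized learning: A dynamical
stability perspective. In \emph{NeurIPS}, 2018.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof preliminaries}\label{app:prelim}

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_2$ for the Euclidean
and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_1$ for
the largest eigenvalue of a symmetric matrix. We abbreviate
$\lambda=\lambda_1(H)>0$ and $q=1-p$. Throughout, we fix an index $s\in[n]$ and
unit vectors $u,v$ such that
\[
  H_su=mu,\qquad Hv=\lambda v .
\]

\subsection{Proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $a_i=\|H_i^{1/2}v\|_2$, so that $\|a\|_2^2=n\lambda$. By Cauchy--Schwarz,
\[
  (n\lambda)^2=\Big\|\sum_i H_iv\Big\|_2^2
  =\sum_{i,j}(H_i^{1/2}v)^T\big(H_i^{1/2}H_j^{1/2}\big)(H_j^{1/2}v)
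  \le a^TSa\le\lambda_1(S)\,n\lambda .
\]
Hence $m/n\ge\lambda/\sigma$, which is \eqref{eq:key}.

Conditionally on $w_{t-1}$, the scalar
$u^Tw_t=u^Tw_{t-1}-\frac{\eta}{B}\sum_i x_{t,i}\,u^TH_iw_{t-1}$
is a sum of independent terms. Its second moment is therefore at least the
variance of the term $i=s$. Since $u^TH_s=mu^T$,
\[
  \EE(u^Tw_t)^2\ \ge\ pq\Big(\frac{\eta m}{B}\Big)^2\,\EE(u^Tw_{t-1})^2
  \ \ge\ \Big(\frac nB-1\Big)\Big(\frac{\eta\lambda}{\sigma}\Big)^2\,
  \EE(u^Tw_{t-1})^2 .
\]
If $\gamma$ is the second entry of the maximum, iterating gives the claimed
bound with $z=u$. Otherwise take $z=v$, since
$\EE(v^Tw_k)^2\ge(\EE\,v^Tw_k)^2=(1-\eta\lambda)^{2k}(v^Tw_0)^2$.
The bound on $\EE\|P_k\|_2^2$ follows by choosing $w_0=z$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:exponent}}
\begin{proof}
For $d=1$ we have $\EE|P_k|^r=(\EE|\hat J_1|^r)^k$, so we need
$\EE|\hat J_1|^r<1$. By monotonicity of $L^r$ norms, we may assume $1\le r<2$.
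Take $B\ge2$, $n=B^2$, $\eta=B$, and
\[
  H_1=2\sqrt B,\qquad H_2=\dots=H_n=\frac{B}{n-1}.
\]
Then $p=1/B$, and the left side of \eqref{eq:single} is $2\sqrt q>1$, so (b)
holds. Write $\hat J_1=Z-2\sqrt B\,x_{1,1}$, where
$Z=1-\frac{B}{n-1}\sum_{i\ge2}x_{1,i}$ has mean zero and variance $1/(B+1)$.
Minkowski's inequality gives
\[
  (\EE|\hat J_1|^r)^{1/r}\le(B+1)^{-1/2}+2B^{1/2-1/r},
\]
which is less than one for large $B$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:first}}
\begin{proof}
(i) Let $\xi_t=f(x_{t,s})$ for a function $f:\{0,1\}\to[-1,1]$. The matrices
$\xi_t\hat J_t$ are independent with a common symmetric mean $M$, so
\[
  \EE\|P_k\|_2\ \ge\ \big\|\EE[\xi_k\cdots\xi_1P_k]\big\|_2
  =\|M^k\|_2=\|M\|_2^k .
\]
Under (a), choose $f\equiv1$. Then $M=I-\eta H$ has norm greater than one.

Under the second hypothesis, choose $f(1)=1$ and $f(0)=-p/\max\{p,q\}$. Then
$\mu:=\EE\xi_t=\max\{0,2p-1\}$, and the hypothesis reads
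$\eta\lambda/\sigma>1+\mu$. We have $\EE[\xi_tx_{t,s}]=p$ and
$\EE[\xi_tx_{t,i}]=\mu p$ for $i\ne s$. Since $\mu\ge0$ and each $H_i$ is PSD,
\eqref{eq:key} gives
\[
  u^TMu=\mu-\frac{\eta m}{n}-\frac{\mu\eta}{n}\sum_{i\ne s}u^TH_iu
  \ \le\ \mu-\frac{\eta\lambda}{\sigma}\ <\ -1 .
\]
So again $\|M\|_2>1$. Finally, if $1/2\le p<1$, then $4pq\le1$ gives
$(n/B-1)^{-1/2}=\sqrt{p/q}\ge2p\ge1$. In this range, (b) therefore implies the
second hypothesis.

\smallskip
(ii) Here $p<1/2$ and $n\ge3$. For $K\in[n]$ and $c>(pq)^{-1/2}>2$, take the
scalars
\[
  (H_1,\dots,H_n)=\frac{B}{\eta}\,
  (c,\underbrace{1,\dots,1}_{K-1},0,\dots,0).
\]
They satisfy \eqref{eq:single}, and hence (b). The multiplier $\hat J_1$ equals
$1$ with probability $q^K$ and is nonpositive otherwise. Thus
\[
  \EE|\hat J_1|=2q^K-\EE\hat J_1=2q^K-1+pc+(K-1)p .
\]
We need this to be less than one. Since $pc$ can be arbitrarily close to
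$\sqrt{p/q}$, it suffices to find $K\in[n]$ with
\begin{equation}\label{eq:K}
  \big(\sqrt{p/q}-p\big)+\phi(K)<2,
  \qquad\text{where }\ \phi(y)=py+2q^y .
\end{equation}

If $1/5\le p<1/2$, take $K=2$. Then \eqref{eq:K} becomes
$\sqrt{p/q}<p(3-2p)$, that is, $g(p):=p(1-p)(3-2p)^2>1$. This holds because
$\log g$ is concave, $g(1/5)=676/625>1$, and $g(1/2)=1$.

If $p<1/5$, define $\kappa$ by $q^\kappa=1/2$ and take $K=\lceil\kappa\rceil$.
From $-\ln q\ge p$ we get $p\kappa\le\ln2$. So $0<\kappa<1/p\le n$, and
$K\in[n]$. The convex function $\phi$ equals $1+p\kappa$ at both $\kappa$ and
$\kappa+1$, whence $\phi(K)\le1+\ln2<1.7$. On $(0,1/5]$, the function
$\sqrt{p/q}-p$ has derivative $(2p^{1/2}q^{3/2})^{-1}-1>0$, so it is at most its
value $0.3$ at $p=1/5$. Adding the two bounds proves \eqref{eq:K}.
\end{proof}

\section{Result of Dexter et al.\ (2024)}\label{app:source}

In our notation, Theorem~1 of \citet{dexter} is printed as follows: if (a) or (b)
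holds, then $\lim_{k\to\infty}\EE\|P_k\|_2=\infty$.

Their introduction names mean-squared stability as the notion under study. Their
proof shows that $\EE\|P_k\|_F^2\to\infty$ and appeals to
$\|P_k\|_2^2\le\|P_k\|_F^2\le d\|P_k\|_2^2$. What it establishes is therefore
$\EE\|P_k\|_2^2\to\infty$, which is contained in Theorem~\ref{thm:main} under
identical hypotheses. The version without the square does not follow from this.
By Theorem~\ref{thm:first}, it holds under (a) for every $B$, holds under (b)
for $B\ge n/2$, and can fail under (b) for every $B<n/2$.

\end{document}
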